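# Similarity Matching Networks Under Lateral Disturbances: Robustness Margins and the Role of Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The similarity matching network uses Hebbian and anti-Hebbian plasticity to project data onto their $m$-dimensional principal subspace. Its neural and lateral levels are contracting, which suggests that it is robust. We study how far this robustness extends. We consider the offline network with sufficiently fast neural dynamics, start it near an optimal equilibrium, and add an arbitrary bounded symmetric disturbance to the lateral learning rule. The *margin* is the supremum of the amplitudes under which no principal component is lost. Let $\lambda_1\ge\dots\ge\lambda_m>\lambda_{m+1}$ be the leading eigenvalues of the positive definite input covariance, and let $b\le1$ be the ratio of the lateral to the feedforward time constant.

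For $b\le1/2$, we prove that the margin is exactly $\lambda_m$, whatever the spectral gap, condition number and dimension. For $b=1$, it is only $(2+o(1))\lambda_m\sqrt{\lambda_m/\lambda_1}$ as $\lambda_1/\lambda_m\to\infty$, because a small rotating disturbance erases a learned component. For intermediate $b$ and $m\ge2$, we determine the worst-case margin within a factor $\sqrt2$. Below a constant fraction of our lower bound on the margin, the subspace error decays exponentially to zero even though the disturbance persists.

## 1 Introduction

Neural circuits compress their inputs using synapses that are themselves unreliable. A model of such a circuit should come with two guarantees: it learns the right representation, and it keeps that representation when its synapses are perturbed. We study the second guarantee for the Hebbian/anti-Hebbian networks derived from similarity matching [9, 10].

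Convergence has received most of the attention. Let $b$ be the ratio of the lateral to the feedforward time constant. Pehlevan, Sengupta and Chklovskii [10] proved that, with instantaneous neural dynamics, the principal subspace is linearly stable when $b\le1$. Centorrino, Bullo and Russo [1] introduced a version with three time scales and analyzed it level by level. They proved that its neural and lateral levels are contracting and, under two conjectures, that its feedforward level converges. Lipshutz and Lipshutz [7] then proved convergence from almost every initial condition for $b=1$ and instantaneous neural dynamics. Thus convergence requires no separation between the two synaptic time scales.

Less is known about persistent disturbances. Robustness is one of the motivations for contraction theory in [1], but for the coupled network it is tested only by simulation. Synaptic noise makes the representation drift along the manifold of optimal solutions [11]. A constant bias in the lateral rule soft-thresholds the output spectrum [8]. Oscillations caused by slow lateral learning, without disturbances, appear in [6, 10]. To our knowledge, no earlier work quantifies the time-varying disturbances that the network withstands.

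Our contributions concern the network of [1], started near an optimum, with sufficiently fast neural dynamics and symmetric lateral disturbances. We assume $\lambda_m>\lambda_{m+1}$ and write $\kappa=\lambda_1/\lambda_m$.

1. We prove an explicit lower bound on the margin that involves neither the spectral gap nor the dimensions. For $b\le1/2$ it equals $\lambda_m$ and is exact.
2. We show that disturbances below a constant fraction of this bound leave no asymptotic error in the learned subspace.
3. We construct disturbances that erase a learned component. For $b=1$ and $\kappa\ge2$, any amplitude above $2\lambda_m/\sqrt{\kappa+3}$ suffices. This matches the lower bound up to the factor $(\kappa+4)/(\kappa+3)$.
4. For two neurons, $b=1$ and large $\kappa$, we show that a zero-mean sinusoid of asymptotically the same amplitude creates a stable periodic solution with rank-one output.

Separating the synaptic time scales is therefore necessary for robustness that is uniform in $\kappa$, and a factor of two already gives the best possible margin. For example, if $\kappa=10^4$, moving from $b=1$ to $b=1/2$ raises the margin from about $0.02\lambda_m$ to $\lambda_m$.

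Section 2 collects preliminaries and Section 3 recalls the network. Section 4 defines the margin and explains the main ideas. Section 5 states the results, and Section 6 lists what remains open. Proofs are in the appendix.

## 2 Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. We set $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, so that $e^{\phi J}$ is the rotation by $\phi$. We use Haynsworth's formula [4]: the inertia of a symmetric block matrix is the inertia of an invertible diagonal block plus that of its Schur complement.

Consider $\dot x=f(x,D)$, where $f$ is continuous and $D$ ranges over a compact set. Let $\mathcal K=\{x:G_i(x)\succeq0\text{ for all }i\}$ be compact, where the finitely many $G_i$ are smooth and symmetric. We call $\mathcal K$ *trapping* if $p^\top\dot G_ip>0$ for all $x\in\mathcal K$, all $D$, all $i$, and all unit vectors $p\in\ker G_i(x)$.

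**Lemma 1 (Robust invariance).** *If $\mathcal K$ is trapping, there is $\eta_0>0$ with the following property. Suppose that a $C^1$ curve starts with all $G_i\succ0$ and satisfies $\|\dot x-f(x,D(t))\|\le\eta_0$ while in $\mathcal K$. Then it keeps all $G_i\succ0$.*

*Proof.* The relevant triples $(x,D,p)$ form a compact set, so the strict inequality survives small perturbations of $f$. At a first time when some $G_i$ is singular, a kernel vector would satisfy $p^\top\dot G_ip\le0$. This is a contradiction. ∎

The next fact follows from the implicit function theorem and the standard eigenvalue splitting for singularly perturbed systems [5, Chapter 2].

**Lemma 2 (Persistence of stable equilibria).** *Consider the smooth system $\dot x=f(x,y,\epsilon)$, $\epsilon\dot y=g(x,y,\epsilon)$. Suppose that $f=g=0$ at $(x_0,y_0,0)$, and that $g_y$ and $f_x-f_yg_y^{-1}g_x$ are Hurwitz there. Then, for small $\epsilon>0$, there is a locally unique equilibrium tending to $(x_0,y_0)$ as $\epsilon\to0$, and its Jacobian is Hurwitz.*

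## 3 Similarity Matching

Given centered data $X\in\mathbb R^{n\times T}$ and $m<n$, similarity matching minimizes $\|X^\top X-Y^\top Y\|_F^2$ over $Y\in\mathbb R^{m\times T}$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C_X=XX^\top/T$. Throughout, we assume
$$C_X\succ0,\qquad \lambda_m>\lambda_{m+1}.$$
Set $\lambda_j=0$ for $n<j\le T$. Let $g_1,\dots,g_T$ be orthonormal eigenvectors of $X^\top X/T$ with eigenvalues $\lambda_1,\dots,\lambda_T$.

The network of [1] has neural activity $Y$, symmetric lateral weights $M\in\mathbb R^{m\times m}$, and feedforward weights $W\in\mathbb R^{m\times n}$. We describe it through the *modes*
$$y_j=Yg_j/\sqrt T,\qquad v_j=WXg_j/\sqrt T.$$
The vectors $v_1,\dots,v_n$ are linear coordinates for $W$, and $v_j=0$ for $j>n$.

The set $\mathcal E^\star$ of *optimal equilibria* consists of the following states [1, 10]. For an orthonormal basis $o_1,\dots,o_m$ of $\mathbb R^m$,
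$$y_j=\sqrt{\lambda_j}\,o_j,\quad v_j=\lambda_jy_j\quad(j\le m),\qquad y_j=v_j=0\quad(j>m),\qquad M=\sum_{j\le m}\lambda_jo_jo_j^\top.$$

## 4 The Disturbed Network over Multiple Time Scales

A *disturbance of amplitude at most $\rho$* is a continuous symmetric matrix function $D$ with $\|D(t)\|\le\rho$ for all $t\ge0$. We study
$$\varepsilon_1\varepsilon_2\dot Y=\tfrac4T(WX-MY),\qquad
\varepsilon_2\dot M=-2M+\tfrac2TYY^\top+2D,\qquad
\dot W=-4W+\tfrac4TYX^\top.\tag{1}$$
For $D=0$ this is the network of [1]. With this normalization, $D$ is an error in the output covariance seen by the lateral synapses.

Put $a=\varepsilon_1\varepsilon_2T$ and $b=2\varepsilon_2$. We assume $0<b\le1$ and use $4t$ as the time variable from now on. Then (1) becomes
$$a\dot y_j=v_j-My_j,\qquad b\dot M=\sum_jy_jy_j^\top-M+D,\qquad \dot v_j=\lambda_jy_j-v_j.\tag{2}$$
Setting $a=0$ gives the *reduced network*
$$\dot v_j=(\lambda_jM^{-1}-I)v_j,\qquad b\dot M=M^{-1}NM^{-1}-M+D,\qquad N=\sum_{j\in\mathcal J}v_jv_j^\top.\tag{3}$$
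Here $j$ ranges over $\mathcal J=\{1,\dots,n\}$. We also use the subsystem $\mathcal J=\{1,\dots,m\}$, in which the other modes vanish.

**Definition (Margin).** A solution of (2) *retains the principal components* if it is bounded on $[0,\infty)$ and
$$\inf_{t\ge0}\sigma_{\min}\big([y_1(t),\dots,y_m(t)]\big)>0.$$
Fix $X$ and $b$. An amplitude $\rho$ is *tolerated* if, for all sufficiently small $\varepsilon_1$, all solutions starting in some neighborhood of $\mathcal E^\star$ retain the principal components under every disturbance of amplitude at most $\rho$. The *margin* $\rho^\star$ is the supremum of the tolerated amplitudes.

The neighborhood and the threshold on $\varepsilon_1$ may depend on $X$, $b$ and $\rho$, but not on the disturbance.

### 4.1 Intuition from the Scalar Case

With one neuron and one mode, (3) reads
$$\dot v=(\lambda/M-1)v,\qquad b\dot M=v^2/M^2-M+D.$$
A constant $D=\rho<\lambda$ moves the equilibrium to $M=\lambda$, $y^2=\lambda-\rho$. This is the soft thresholding of [8], and the component disappears at $\rho=\lambda$.

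To handle time-varying $D$, fix $z<\lambda$ and set $H=v^2/(\lambda-z)-bM^2$. The terms $v^2/M$ cancel on differentiation, leaving
$$\dot H=2(z/M-1)H+2M\big(bz+(1-b)M-D\big).$$
Hence $H$ cannot change from positive to negative while the last term is positive. Subtracting a suitable constant from $H$ makes this argument work for small $M$ as well. The same cancellation holds for noncommuting matrices, and it gives our lower bound.

With two neurons there is a second way to fail. The disturbance can rotate the representation along $\mathcal E^\star$. The strong component then leaks into the direction that carries the weak one, and the resulting lateral inhibition suppresses the weak component. Such a rotation requires little forcing when $b$ is close to $1$. This gives our upper bounds.

## 5 Main Results

**Informal statement.** *Near an optimum and with sufficiently fast neurons, lateral synapses that are at least twice as fast as the feedforward ones give the largest possible margin. With equal synaptic time constants, the margin relative to $\lambda_m$ tends to zero as $\kappa$ grows.*

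Define
$$\gamma(s)=\begin{cases}1,&0\le s\le1/2,\\2\sqrt{s(1-s)},&1/2\le s\le1.\end{cases}$$
Set $L=\lambda_1+2\lambda_m$. For $z>0$, let
$$\beta_z=b\,\frac{L+z}{L+2z},\qquad \Gamma(z)=z\gamma(\beta_z),\qquad
\theta_z=\min\{1,2(1-\beta_z)\},\qquad c_z=(2-b-\theta_z)z^2.$$
The function $\Gamma$ is continuous and increasing, and
$$\Gamma(z)^2=\theta_z(2-\theta_z)z^2\le z^2,\qquad 0<c_z\le z^2.$$

### 5.1 Retention of the Principal Components

The lower bound rests on the following identity. Its case $z=c=0$, $b=1$, $D=0$ is the decay of $WW^\top-M^2$ found in [7].

**Lemma 3 (Resolvent identity).** *Let $c\in\mathbb R$, and let $z\ge0$ differ from every $\lambda_j$ with $j\in\mathcal J$. Along a solution of (3) with $M\succ0$, put*
$$H=\sum_{j\in\mathcal J}\frac{v_jv_j^\top}{\lambda_j-z}-bM^2-cI,\qquad A_z=zM^{-1}-I.$$

1. *We have $\dot H=A_zH+HA_z+\Sigma$, where*
$$\Sigma=2bzM+2(1-b)M^2+2cA_z-DM-MD.$$
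2. *If $z>0$, $c=c_z$, $M\preceq LI$ and $\|D\|\le\rho$, then*
$$\Sigma\succeq\frac{\Gamma(z)^2-\rho^2}{\theta_z}\,I.$$

**Theorem 1 (Retention).** *Let $\lambda_{m+1}<z<\lambda_m$ and $\rho<\Gamma(z)$. There is a neighborhood of $\mathcal E^\star$ such that, for all sufficiently small $\varepsilon_1$ and every disturbance of amplitude at most $\rho$, each solution starting there is bounded and satisfies $M\succ0$ and*
$$X^\top X\prec zT\,I+b^{-1}Y(t)^\top Y(t)\qquad\text{for all }t\ge0.\tag{4}$$
*In particular, it retains the principal components.*

### 5.2 Exact Disturbance Rejection

Contraction estimates bound the error by a multiple of the disturbance. For the learned subspace, the asymptotic error is zero over an explicit range of amplitudes.

**Theorem 2 (Zero asymptotic subspace error).** *Let $\rho<\Gamma(\lambda_m/3)$. There is a neighborhood of $\mathcal E^\star$ such that, for all sufficiently small $\varepsilon_1$ and every disturbance of amplitude at most $\rho$, each solution starting there retains the principal components, and $y_j,v_j\to0$ exponentially for all $j>m$. Hence the row space of $Y(t)$ converges exponentially to $\operatorname{span}(g_1,\dots,g_m)$.*

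For $b\le1/2$, the hypothesis is $\rho<\lambda_m/3$. In general $\theta_z/3\le\theta_{z/3}\le\theta_z$, which gives $\Gamma(\lambda_m/3)\ge\Gamma(\lambda_m)/(3\sqrt3)$. The admissible amplitude does not depend on the spectral gap, although the convergence rate does.

### 5.3 Erasure of a Learned Component

**Theorem 3 (Erasure).** *Suppose that one of the following holds:*

1. *$\rho>\lambda_m$;*
2. *$1/\sqrt2<b<1$, $\ \lambda_i/\lambda_m=\frac{2b^2}{1-b}-1$ for some $i<m$, and $\rho>2b\sqrt{1-b^2}\,\lambda_m$;*
3. *$b=1$, $\ \kappa\ge2$, and $\rho>2\lambda_m/\sqrt{\kappa+3}$.*

*Then, for all sufficiently small $\varepsilon_1$ and every initial state in $\mathcal E^\star$, there is a smooth disturbance of amplitude at most $\rho$ under which $y_m\to0$ exponentially and $y_j\equiv0$ for $j>m$.*

In cases 2 and 3, the disturbance is tailored to one trajectory. The next result shows that the loss of a component can also be a stable phenomenon.

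**Theorem 4 (Stable collapse under a sinusoid).** *Let $m=2$ and $b=1$. Fix $\hat\omega>1$ and $\hat\rho>2\hat\omega^3$, and let*
$$D(t)=\frac{\hat\rho\lambda_2}{\sqrt\kappa}\begin{pmatrix}\cos2\omega t&\sin2\omega t\\ \sin2\omega t&-\cos2\omega t\end{pmatrix},\qquad\omega=\frac{\hat\omega}{\sqrt\kappa}.$$
*For all sufficiently large $\kappa$, and then all sufficiently small $\varepsilon_1$, system (2) has a locally exponentially stable periodic solution on which $Y$ has rank one.*

Every $\hat\rho>2$ is allowed, by taking $\hat\omega$ close to $1$.

### 5.4 The Margin

**Corollary 1.**

1. *For every $0<b\le1$,*
$$\gamma\Big(b\,\frac{\kappa+3}{\kappa+4}\Big)\le\frac{\rho^\star}{\lambda_m}\le1.$$
*In particular, $\rho^\star=\lambda_m$ when $b\le1/2$, that is, when $\varepsilon_2\le1/4$.*

2. *For fixed $m\ge2$ and $0<b<1$,*
$$\gamma(b)\le\inf_X\frac{\rho^\star}{\lambda_m}\le\gamma(b^2)\le\sqrt2\,\gamma(b).$$

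3. *For $b=1$, that is, $\varepsilon_2=1/2$, and all data with $\kappa\ge2$,*
$$\frac{2\sqrt{\kappa+3}}{\kappa+4}\le\frac{\rho^\star}{\lambda_m}\le\frac2{\sqrt{\kappa+3}}.$$

## 6 Conclusion

Contractivity of the first two levels does not by itself determine the robustness of the similarity matching network. Near an optimum and with fast neurons, the lateral margin is exactly $\lambda_m$ for $b\le1/2$. For $b=1$ it is asymptotic to $2\lambda_m/\sqrt\kappa$.

We have not determined the exact worst-case margin for $1/2<b<1$. For $m\ge2$, the full margin $\lambda_m$ holds on all data when $b\le1/2$ and fails on some data when $b>1/\sqrt2$. The transition remains to be located. We also do not claim that the constant in Theorem 2 is optimal. Arbitrary initial conditions, nonsymmetric or unbounded noise, and neural dynamics that are not fast are outside the scope of these results.

## Appendix A. Proofs of the Results in Section 5

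### A.1 Proof of Lemma 3

Let $K=H+bM^2+cI$. Since $\dot v_j=A_zv_j+(\lambda_j-z)M^{-1}v_j$,
$$\dot K=A_zK+KA_z+M^{-1}N+NM^{-1}.$$
The lateral equation gives
$$b\,\frac{d}{dt}M^2=M^{-1}N+NM^{-1}-2M^2+DM+MD.$$
Subtracting, and substituting $K=H+bM^2+cI$, proves part 1.

For part 2, write $\theta=\theta_z$. The inequality $(\theta M-D)^2\succeq0$ gives $DM+MD\preceq\theta M^2+(\rho^2/\theta)I$. Hence $\Sigma\succeq\Phi(M)$, where
$$\begin{aligned}
\Phi(x)&=2bzx+(2-2b-\theta)x^2+2c_z(z/x-1)-\rho^2/\theta\\
&=\frac{\Gamma(z)^2-\rho^2}{\theta}+\frac{(x-z)^2}{x}\Big[(2-2b-\theta)x+2(2-b-\theta)z\Big].
\end{aligned}$$
The bracket is affine in $x$ and positive at $x=0$. At $x=L$ it equals $(L+2z)(2-\theta-2\beta_z)\ge0$. It is therefore nonnegative on $[0,L]$. ∎

### A.2 Proof of Theorem 1

Write $H_z$ for the matrix of Lemma 3 with $c=c_z$, and $Q$ for the one with $z=c=0$. Let $q=(1-b)L^2+\lambda_mL$. Note that $\rho<\lambda_m$.

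**Step 1: a trapping set for the reduced network.** For $\mu\in(0,\lambda_m)$, consider
$$\mathcal K=\{(v_1,\dots,v_n,M):\ \mu I\preceq M\preceq LI,\quad Q\preceq qI,\quad H_z\succeq0\}.$$
Comparing the coefficients of each $v_jv_j^\top$ shows that, on $\mathcal K$,
$$(\lambda_m-z)(bM^2+c_zI)\preceq N\preceq\lambda_1(bM^2+qI).\tag{5}$$
In particular, $\mathcal K$ is compact. We check its four boundary conditions for a unit vector $p$.

- If $H_zp=0$, then $p^\top\dot H_zp=p^\top\Sigma p>0$ by Lemma 3.
- If $Qp=qp$, then Lemma 3 with $A_0=-I$ gives
$$p^\top\dot Qp\le-2q+2(1-b)L^2+2\rho L<0.$$
- If $Mp=Lp$, then (5) gives
$$b\,p^\top\dot Mp\le\lambda_1(1+\lambda_m/L)-L+\rho<0.$$
- If $Mp=\mu p$, then (5) gives
$$b\,p^\top\dot Mp\ge(\lambda_m-z)(b+c_z/\mu^2)-\mu-\rho.\tag{6}$$

Choose $\mu$ so small that the right side of (6) is positive. Then $\mathcal K$ is trapping.

All the defining inequalities are strict on $\mathcal E^\star$. Indeed, there $M$ has eigenvalues $\lambda_1,\dots,\lambda_m$ and $Q=(1-b)M^2$. The eigenvalues of $H_z$ are
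$$\frac{\lambda_j^3}{\lambda_j-z}-b\lambda_j^2-c_z,\qquad j\le m.$$
They are positive because $\lambda_j^3/(\lambda_j-z)>\lambda_j^2+z^2$.

**Step 2: finite neural time constant.** Let $V=[v_1,\dots,v_T]$, $Z=[y_1,\dots,y_T]$, and $E=V-MZ$. Since $Z=M^{-1}(V-E)$, the synaptic equations in (2) differ from (3) by $O(\eta)$ on $\mathcal K\times\{\|E\|_F\le\eta\}$. This estimate is uniform in $a$ and $D$. Fix $\eta$ small enough for Lemma 1 to apply.

On the same set, $\|\dot V-\dot MZ\|_F\le B$ for a constant $B$ independent of $a$ and $D$. Since $\dot E=-ME/a+\dot V-\dot MZ$,
$$\frac12\frac d{dt}\|E\|_F^2\le-\frac\mu a\|E\|_F^2+B\|E\|_F.\tag{7}$$
If $a<\mu\eta/B$, the right side is negative at $\|E\|_F=\eta$. Thus a solution that starts with $\|E\|_F<\eta$ and satisfies the inequalities of $\mathcal K$ strictly keeps these properties. It is bounded and exists for all time. These initial states form a neighborhood of $\mathcal E^\star$.

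**Step 3: the output inequality.** Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_T)$. On $\mathcal K$, consider
$$\begin{pmatrix}\Lambda-zI&V^\top\\V&bM^2\end{pmatrix}.$$
Its upper left block has $m$ positive and $T-m$ negative eigenvalues. The Schur complement of that block is $-H_z-c_zI\prec0$. The whole matrix therefore has $m$ positive and $T$ negative eigenvalues. Since $bM^2\succ0$, the other Schur complement is negative definite:
$$\Lambda-zI-b^{-1}V^\top M^{-2}V\prec0.$$
By compactness, we may choose $\eta$ in Step 2 so small that also $\Lambda-zI\prec b^{-1}Z^\top Z$. This is (4). Its leading $m\times m$ block gives
$$\sigma_{\min}([y_1,\dots,y_m])^2>b(\lambda_m-z).\qquad∎$$

### A.3 Proof of Theorem 2

Retention follows from Theorem 1, so it remains to prove decay. Set
$$z_0=\lambda_m/3,\qquad \mathcal Z=\{z_0\}\cup\{\lambda_j:j>m,\ \lambda_j\ge z_0\}.$$
In this proof, $N$, $Q$ and $H_z$ are formed with $\mathcal J=\{1,\dots,m\}$. Consider
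$$\mathcal K'=\{(v_1,\dots,v_m,M):\ z_0I\preceq M\preceq LI,\quad Q\preceq qI,\quad H_z\succeq0\text{ for }z\in\mathcal Z\}.$$

Every $z\in\mathcal Z$ satisfies $z<\lambda_m$ and $\rho<\Gamma(z)$, so Step 1 of A.2 applies to this subsystem. For the lower bound on $M$, use (6) with $\mu=z=z_0$. Its right side equals
$$2z_0(2-\theta_{z_0})-z_0-\rho\ge z_0-\rho>0.$$
Thus $\mathcal K'$ is trapping, and its inequalities are strict on $\mathcal E^\star$.

Now consider a solution of (2), for as long as it remains in the region
$$(v_1,\dots,v_m,M)\in\mathcal K',\qquad \|E\|_F\le\eta,\qquad\sum_{j>m}\|v_j\|^2\le\eta^2.\tag{8}$$
There, the equations for $(v_1,\dots,v_m,M)$ differ from those of the subsystem by $O(\eta)$.

For each $j>m$, we construct a uniformly positive definite and bounded matrix $P_j(t)$ such that
$$\dot P_j+P_jA_{\lambda_j}+A_{\lambda_j}P_j\preceq-\nu I,\tag{9}$$
with $\nu>0$ independent of $a$ and $D$.

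- If $\lambda_j<z_0$, take $P_j=I$ and use $M\succeq z_0I$.
- If $\lambda_j\ge z_0$, take $P_j=(H_{\lambda_j}+\delta I)^{-1}$ with $\delta>0$. By Lemma 3, the left side of (9) is
$$-P_j\big(\Sigma-2\delta A_{\lambda_j}+O(\eta)\big)P_j.$$
Since $\Sigma$ is uniformly positive definite, (9) holds for small $\delta$ and $\eta$.

Let $e_j$ be the $j$th column of $E$. Then
$$\dot v_j=A_{\lambda_j}v_j-\lambda_jM^{-1}e_j,\qquad
\dot e_j=-a^{-1}Me_j+\dot v_j-\dot MM^{-1}(v_j-e_j).$$
Hence $U_j=v_j^\top P_jv_j+\|e_j\|^2$ satisfies
$$\dot U_j\le-\nu\|v_j\|^2-\frac{2z_0}{a}\|e_j\|^2+B'\|e_j\|\big(\|v_j\|+\|e_j\|\big),$$
where $B'$ is independent of $a$ and $D$. For small $a$, this gives $\dot U_j\le-\nu'U_j$ with a fixed $\nu'>0$.

Lemma 1 prevents exit through the first condition of (8), and (7) prevents exit through the second. If the initial values $U_j(0)$ are small enough, their decay prevents exit through the third. Thus (8) holds for all time. Consequently $v_j$, $e_j$ and $y_j=M^{-1}(v_j-e_j)$ decay exponentially for $j>m$. ∎

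### A.4 Proof of Theorem 3

**Case 1.** Take $D=\rho\,o_mo_m^\top$. Only the scalar variables $y,v,\mu$ in the direction $o_m$ move. Since $b\dot\mu=y^2-\mu+\rho$, we have $\liminf\mu\ge\rho>\lambda_m$. Exponential decay follows from
$$\frac12\frac d{dt}(a\lambda_my^2+v^2)=-(v-\lambda_my)^2-\lambda_m(\mu-\lambda_m)y^2.$$

The other two cases follow from one construction. As in flatness-based motion planning [3], we prescribe a trajectory and read off the input that produces it.

**Lemma 4 (Rotating erasure).** *Let $1/2<b\le1$, and let $k=\lambda_i/\lambda_m\ge2$ for some $i<m$. For $u_*\in(0,1]$, put*
$$h_*=(1-b)(k-u_*)+b(1+u_*),\qquad d_*=1-(2b-1)u_*,\qquad \rho_*^2=\frac{u_*h_*^2}{k-u_*}+d_*^2.$$
*If*
$$4(2b-1)u_*\le(k-1)h_*,\tag{10}$$
*then the conclusion of Theorem 3 holds for every $\rho>\rho_*\lambda_m$.*

*Proof.* Divide $M,D,a$ and the eigenvalues by $\lambda_m$, the $y_j$ by $\lambda_m^{1/2}$, and the $v_j$ by $\lambda_m^{3/2}$. This preserves (2), so we may assume $\lambda_m=1$.

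The disturbance will act only in the plane spanned by $o_i$ and $o_m$, so all other modes stay at equilibrium. In this plane, write $Z=[y_i,y_m]$, $V=[v_i,v_m]$ and $\Lambda=\operatorname{diag}(k,1)$. In a frame rotating with angular velocity $\omega(t)$, and for invertible $Z$, system (2) is equivalent to
$$\begin{aligned}
Z&=(\dot V+\omega JV+V)\Lambda^{-1},\\
M&=\big(V-a(\dot Z+\omega JZ)\big)Z^{-1},\\
D&=b\big(\dot M+\omega(JM-MJ)\big)+M-ZZ^\top.
\end{aligned}\tag{11}$$
Thus any choice of $V$ and $\omega$ that makes $M$ symmetric defines a solution.

**Step 1: enforcing symmetry.** We prescribe $\omega(t)$ and $r_1(t),r_2(t)>0$, and take
$$V=\begin{pmatrix}1&\chi\\0&1\end{pmatrix}\operatorname{diag}(r_1,r_2),\qquad\alpha_l=\dot r_l/r_l.$$
Then $Z=F\operatorname{diag}(r_1,r_2)$ and $M=GF^{-1}$, where the columns of $F$ and $G$ are
$$F_1=\frac1k\binom{1+\alpha_1}{\omega},\qquad F_2=\binom{\dot\chi+(1+\alpha_2)\chi-\omega}{1+\alpha_2+\omega\chi},$$
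$$G_1=\binom10-a(\dot F_1+\alpha_1F_1+\omega JF_1),\qquad G_2=\binom\chi1-a(\dot F_2+\alpha_2F_2+\omega JF_2).$$
In particular, $M$ depends on $r_1,r_2$ only through their logarithmic derivatives. No singularity arises as $r_2\to0$.

The matrix $M$ is symmetric exactly when $F_2^\top G_1=F_1^\top G_2$. This is a linear differential equation for $\chi$:
$$\frac{a(1+\alpha_1)}k\,\ddot\chi+\pi_1\dot\chi+\pi_0\chi=\pi_2.\tag{12}$$
The coefficients $\pi_0,\pi_1,\pi_2$ are polynomials in $a,\omega,\dot\omega,\alpha_l,\dot\alpha_l$. At $a=\alpha_1=\alpha_2=0$ they are
$$\pi_1=1,\qquad\pi_0=1-1/k,\qquad\pi_2=(1+1/k)\omega.$$

**Step 2: frozen parameters.** Let $a=0$, and hold $\omega,r_1,r_2$ constant. The equilibrium of (12) is $\chi_0=\omega(k+1)/(k-1)$. Put
$$\ell=\frac k{1+\omega^2},\qquad u=\omega^2\ell=k-\ell,\qquad s_1=\frac{(1+\omega^2)r_1^2}{k^2},\qquad s_2=(1+\omega^2)r_2^2.$$
After a further rotation of the frame by $\arctan\omega$, (11) gives
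$$Z=\begin{pmatrix}\sqrt{s_1}&\chi_0\sqrt{s_2}\\0&\sqrt{s_2}\end{pmatrix},\qquad
M=\begin{pmatrix}\ell&-\omega\ell\\-\omega\ell&1+u\end{pmatrix}\succ0,$$
and
$$\begin{aligned}
D_{11}&=\ell+2bu-s_1-\chi_0^2s_2,\\
D_{12}&=-\omega\big[(1-b)\ell+b(1+u)\big]-\chi_0s_2,\\
D_{22}&=1-(2b-1)u-s_2.
\end{aligned}\tag{13}$$

**Step 3: a path on which $\|D\|\le\rho_*$.** First keep $\omega=0$ and take $(s_1,s_2)=(k+d,1-d)$, with $d$ increasing from $0$ to $d_*<1$. This stage starts at the optimal equilibrium, and along it $D=\operatorname{diag}(-d,d)$.

Next increase $\omega$ so that $u$ increases from $0$ toward $u_*$, and set
$$s_2=(2b-1)(u_*-u),\qquad s_1=\ell+2bu-\chi_0^2s_2+d_*.$$
This joins the first stage continuously. Moreover, $s_1$ is bounded away from zero, since $\ell+2bu\ge k\ge2$ and
$$\chi_0^2s_2\le\frac{9u(1-u)}{2-u}<2\qquad(0\le u\le u_*).$$

Along this stage $D_{22}=-D_{11}=d_*$. Put $x=u/u_*$ and $\omega_*^2=u_*/(k-u_*)$. Then $\omega\le\omega_*\sqrt x$, and (10) gives
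$$|D_{12}|=\omega\Big(h_*+\frac{2s_2}{k-1}\Big)\le\omega_*h_*\,\frac{\sqrt x\,(3-x)}2\le\omega_*h_*.$$
Hence $\|D\|^2=D_{12}^2+d_*^2\le\rho_*^2$.

**Step 4: following the path slowly.** Parametrize $(\omega,r_1,r_2)$ smoothly by $\sigma\in[0,\infty)$. Make the parametrization constant near the start and near the junction of the two stages, and take $u_*-u=e^{-\sigma}$ for large $\sigma$. Then $\omega,r_1,r_2$ are bounded, and so is each derivative of positive order of $\omega,\log r_1,\log r_2$. Set $\sigma=\delta t$, and solve (12) with $\chi(0)=\dot\chi(0)=0$.

Fix a sufficiently small $a>0$. The constants below may depend on $a$, but not on $t$ or $\delta$. For small $\delta$, the three coefficients on the left of (12) lie in a compact subset of $(0,\infty)$. The time derivatives of all the coefficients are $O(\delta)$. Therefore $\zeta=(\chi-\pi_2/\pi_0,\dot\chi)$ satisfies
$$\dot\zeta=\mathcal A(t)\zeta+O(\delta),\qquad\zeta(0)=0,$$
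where $\mathcal A(t)$ lies in a compact set of Hurwitz matrices and $\dot{\mathcal A}=O(\delta)$.

We apply the usual argument for slowly varying systems [2]. Let $P(t)\succ0$ solve $\mathcal A^\top P+P\mathcal A=-I$. Then $P$ and $P^{-1}$ are bounded, and $\dot P=O(\delta)$. For small $\delta$,
$$\frac d{dt}\,\zeta^\top P\zeta\le-\tfrac12\|\zeta\|^2+O(\delta)\|\zeta\|,$$
so $\zeta=O(\delta)$ on $[0,\infty)$. Equation (12) and its derivative then give $\ddot\chi,\dddot\chi=O(\delta)$. Also $\det F=(1+\omega^2)/k+O(\delta)$, so (11) is well defined.

It follows that $D(t)$ is uniformly within $O(\delta)$ of its frozen value at the same $a,\omega,r_1,r_2$. As $a\to0$, this frozen value converges to that of Step 2, uniformly on the compact closure of the path. Choosing first $a$ and then $\delta$ small gives $\sup_t\|D(t)\|\le\rho$.

The solution starts at the optimal equilibrium. Finally, $\|y_m\|=r_2\|F_2\|\to0$ exponentially. ∎

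**Case 2.** Take $k=2b^2/(1-b)-1>2$ and $u_*=2b^2-1$. Then
$$k-u_*=\frac{2b^3}{1-b},\qquad h_*=4b^3,\qquad d_*=2b(1-b)(1+2b).$$
Condition (10) holds because $(2b-1)(2b^2-1)\le b^3$. Moreover,
$$\rho_*^2=8b^3(1-b)(2b^2-1)+4b^2(1-b)^2(1+2b)^2=4b^2(1-b^2).$$

**Case 3.** Take $k=\kappa$ and $u_*=\kappa/(\kappa+4)$. Condition (10) becomes $(\kappa-2)(\kappa+1)\ge0$. Moreover,
$$\rho_*^2=\frac{4(\kappa+2)^2}{(\kappa+3)(\kappa+4)^2}+\frac{16}{(\kappa+4)^2}=\frac4{\kappa+3}.\qquad∎$$

### A.5 Proof of Theorem 4

Normalize $\lambda_2=1$, and put $\delta=\kappa^{-1/2}$ and $\rho=\delta\hat\rho$. We first study the reduced network with $v_j=0$ for $j\ge2$. Write
$$M=e^{\phi J}\operatorname{diag}(\ell,\mu)e^{-\phi J},\qquad v_1=e^{\phi J}\binom{\ell\sqrt s}{x},\qquad\psi=\omega t-\phi.$$
For $\ell>\mu>0$ and $s>0$, the variables $(s,\ell,x,\mu,\psi)$ are local coordinates in the frame rotating at rate $\omega$. The system is autonomous in that frame, and (3) becomes
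$$\begin{gathered}
\dot\ell=s-\ell+\rho\cos2\psi,\qquad \dot\mu=\frac{x^2}{\mu^2}-\mu-\rho\cos2\psi,\qquad(\ell-\mu)\dot\phi=\frac{\sqrt s\,x}\mu+\rho\sin2\psi,\\
\frac d{dt}(\ell\sqrt s)=(\kappa-\ell)\sqrt s+x\dot\phi,\qquad\dot x=\frac{\kappa x}\mu-x-\ell\sqrt s\,\dot\phi.
\end{gathered}$$

Set $s=\kappa+r$ and $\ell=\kappa+w$. Expanding in $\delta$ gives
$$\ell\sqrt s\,\dot\phi=(\kappa+r)\frac x\mu+x+\hat\rho\sin2\psi+O(\delta^2).$$
The terms of order $\kappa$ in $\dot x$ cancel. We obtain
$$\begin{gathered}
\dot r=-2r+O(\delta),\qquad \dot w=r-w+O(\delta),\qquad
\dot x=-2x-\frac{rx}\mu-\hat\rho\sin2\psi+O(\delta),\\
\dot\mu=\frac{x^2}{\mu^2}-\mu+O(\delta),\qquad\dot\psi=\delta\Big(\hat\omega-\frac x\mu+O(\delta)\Big).
\end{gathered}$$
The remainders are smooth in the state and in $\delta$, including at $\delta=0$.

For $\delta=0$ and fixed $\psi$ with $\sin2\psi<0$, the first four equations have the equilibrium
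$$r=w=0,\qquad x=-\tfrac12\hat\rho\sin2\psi,\qquad\mu=x^{2/3}.$$
Its Jacobian is triangular, with diagonal $-2,-1,-2,-3$. In the slow time $\delta t$, the remaining equation is
$$\psi'=\hat\omega-\big(-\tfrac12\hat\rho\sin2\psi\big)^{1/3}.$$
Since $\hat\rho>2\hat\omega^3$, it has a zero with $\sin2\psi=-2\hat\omega^3/\hat\rho$ and $\cos2\psi<0$. The derivative there is $\hat\rho\cos2\psi/(3\hat\omega^2)<0$.

By Lemma 2, for large $\kappa$ there is an equilibrium with Hurwitz Jacobian and with $\mu$ close to $\hat\omega^2>1$. In particular, $M\succ I$.

The modes $2\le j\le n$ enter the lateral equation quadratically. Their own linearizations in the rotating frame are $\lambda_jM^{-1}-I-\omega J$. These have negative definite symmetric part, since $\lambda_j\le1$. Thus the Jacobian of the entire reduced network is Hurwitz.

Apply Lemma 2 again in the rotating frame, now with parameter $a$ and fast variables $y_j$. Their fast Jacobians are all $-M$, so the stable equilibrium persists for small $a$. The same argument applies within the invariant subspace where $y_j=v_j=0$ for $j\ge2$. By local uniqueness, the equilibrium lies in that subspace. In the original frame it is the required periodic solution. ∎

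### A.6 Proof of Corollary 1

Letting $z\uparrow\lambda_m$ in Theorem 1 gives
$$\rho^\star\ge\Gamma(\lambda_m)=\lambda_m\gamma\Big(b\,\frac{\kappa+3}{\kappa+4}\Big)\ge\lambda_m\gamma(b).$$
This proves all three lower bounds.

The upper bounds in parts 1 and 3 are cases 1 and 3 of Theorem 3. For part 2, use case 1 when $b\le1/\sqrt2$. Otherwise choose data with $\kappa=2b^2/(1-b)-1$ and use case 2.

Finally, $\gamma(b^2)^2/\gamma(b)^2$ equals $1$ for $b\le1/2$, equals $1/(4b(1-b))$ for $1/2\le b\le1/\sqrt2$, and equals $b(1+b)$ for $1/\sqrt2\le b<1$. Each value is at most $2$. ∎
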